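\documentclass[10pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{The copulas compatible with prescribed long-memory time series\\
as the memory parameters tend to $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which cross-sectional copulas a stationary time series can have when the law of each component,
as a process, is prescribed and subordinated to long-range dependent Gaussian sequences. For i.i.d.\
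components, Sklar's theorem allows every copula. We determine the limit of the set of possible copulas
when the memory parameters $d_i$ tend to $1/2$ at comparable speeds, for spectral densities of
fractional ARIMA type. The limit is obtained by replacing the Gaussian variables with the terminal values
of time-changed Brownian motions that are martingales in a common filtration. Each member of a dense
subset of the limit is attained exactly, by an ergodic series, once the memory is strong enough.
For two increasing transformations of Gaussian sequences, the limiting Fr\'echet--Hoeffding bounds are
explicit Gaussian copulas. If moreover the limit of $(1-2d_1)/(1-2d_2)$ differs from one, any given copula
with tail dependence eventually becomes impossible. Finally, for a fixed memory parameter, the copulas that
can join copies of every Gaussian fractional ARIMA sequence are exactly the mixtures of Gaussian copulas.
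\end{abstract}

\section{Introduction}

Copulas are used in finance, hydrology and insurance because they split the construction of a
multivariate model into two independent choices. If $F_1,\dots,F_p$ are continuous distribution functions
and $C$ is any copula, then by Sklar's theorem
\begin{equation*}
F(x_1,\dots,x_p)=C(F_1(x_1),\dots,F_p(x_p))
\end{equation*}
is a distribution function with margins $F_1,\dots,F_p$, see \citet{Nelsen2006}. For time series one would
like to proceed in the same way: choose a univariate time series model for each component, and then choose
the copula of the simultaneous observations $\mathbf X_t=(X_{t,1},\dots,X_{t,p})$. These two choices are no
longer independent. We call a copula \emph{compatible} with $p$ given stationary sequences if it is the
copula of $\mathbf X_0$ for some strictly stationary $(\mathbf X_t)_{t\in\Z}$ whose components have the
laws of those sequences. The compatible copulas form the \emph{Fr\'echet class} of the sequences.

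Under long-range dependence, \citet{Beran2016} builds a series with an arbitrary copula by applying
conditional quantile transformations to independent Gaussian sequences. \citet{Simayi2018} studies the
sequential empirical copula process of this model, following \citet{Dehling1989} and \citet{Bucher2013}.
The construction fixes the distributions $F_j$, but the serial dependence of the components after the first
changes with $C$. The conditional copulas of \citet{Patton2006} prescribe dependence given the past,
not the copula of $\mathbf X_0$. So neither construction tells us which copulas remain available after
long-memory models have been chosen for the components. That is the question of this paper.

Stationary couplings are the joinings of \citet{Furstenberg1967}, and optimization over them is a form of
optimal transport. For two Gaussian sequences and quadratic cost it was solved by \citet{Gray1975}, see
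also \citet{Zorzi2021}. In our terms, the largest correlation of the normal scores is
$\int\sqrt{f_1f_2}$, where $f_1,f_2$ are the normalized spectral densities. This gives the range of one
linear functional on the Fr\'echet class. \citet{Ruschendorf2012} construct further pairs of processes for
which an optimal coupling is explicit, and \citet{OConnor2021} estimate optimal joinings on finite
alphabets. We know of no description of the whole class for long-memory components.

We give such a description in the limit where the memory parameters $d_i$ tend to $1/2$, with $1-2d_i$
asymptotically proportional to constants $\kappa_i>0$. The spectral assumption is Condition
\ref{cond:spec}, which covers fractional Gaussian noise and fractional ARIMA (FARIMA) sequences. Suppose for
the moment that each component is an increasing function of one Gaussian sequence. Then Theorem
\ref{thm:main} says that the Fr\'echet class converges, in Hausdorff distance, to the set of copulas of
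\begin{equation}\label{eq:intro}
\big(M_1(1),\dots,M_p(1)\big),\qquad M\text{ a continuous martingale},\quad M(0)=0,\quad
\langle M_j\rangle_s=s^{\kappa_j}.
\end{equation}
No causality, Markov property or joint normality is assumed of the time series. The filtration in
(\ref{eq:intro}) runs over scales, from long averaging windows to short ones. The theorem also covers
arbitrary measurable functions of several Gaussian sequences, provided the $F_j$ are continuous.

Copulas of coupled Brownian motions have been studied by \citet{Jaworski2013} and \citet{Deschatre2016}.
Optimizing over them is a stochastic control problem, so we can compute sharp bounds. For $p=2$ and
increasing transformations, the Fr\'echet--Hoeffding bounds are replaced in the limit by the Gaussian
copulas with correlations
\begin{equation*}
\pm\frac{2\sqrt{\kappa_1\kappa_2}}{\kappa_1+\kappa_2}.
\end{equation*}
Hence, if $\kappa_1\ne\kappa_2$, a given tail-dependent copula is incompatible with the two series once
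their memory is strong enough, however weak its dependence is. This includes every extreme-value copula
other than independence. If $\kappa_1=\kappa_2$, the limit lies strictly between the mixtures of Gaussian
copulas and the set of all copulas. We do not determine the Fr\'echet class at fixed memory parameters,
and we prove exact attainment only for a dense subset of the limit.

The proof uses several known devices: dyadic martingales, the representation of a covariance by white noise
indexed by intervals as in \citet{Bacry2003}, randomly shifted grids as in \citet{Nazarov2003}, and a
discretization of controlled martingales similar to that of \citet{Dolinsky2012}. The main difficulty is to
steer the dependence scale by scale while keeping both the laws of the components and the copula exact.

Section 2 introduces the model and the limiting class. Section 3 shows that block averages force every limit
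of compatible copulas into this class. Section 4 constructs stationary couplings and proves the main
theorem. Section 5 derives the sharp bounds and two restrictions at fixed memory. Section 6 lists open
problems.

\section{Copula-based time series with prescribed components}

\subsection{Stationary couplings of long-range dependent sequences}

Let $p\ge2$, and let $I_1,\dots,I_p$ be a partition of $\{1,\dots,q\}$ into nonempty \emph{groups}. For
$x\in\R^q$ write $x_{I_j}=(x_i)_{i\in I_j}$. Spectral densities are one-sided, so that the autocovariance at
lag $k$ is $\int_0^\pi\cos(k\lambda)f(\lambda)\,\mathrm d\lambda$.

\begin{condition}\label{cond:spec}
For each small $\eps>0$ and $i=1,\dots,q$, the function $f_i=f_{i,\eps}$ is a probability density on
$(0,\pi)$ of the form
\begin{equation*}
f_i(\lambda)=c_i\lambda^{-2d_i}g_i(\lambda),\qquad d_i\in(0,1/2),\qquad
\lim_{\eps\to0}\frac{1-2d_i}{\eps}=\kappa_i\in(0,\infty).
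\end{equation*}
Here $c_i$, $d_i$ and $g_i$ may depend on $\eps$. Uniformly in $\eps$, the functions $g_i$ are bounded away
from $0$ and $\infty$, and $g_i(\lambda)\to1$ as $\lambda\to0$.
\end{condition}

Fractional Gaussian noise is of this form, and so is a FARIMA sequence with a fixed stationary and
invertible ARMA part. Integrating $f_i$ gives $c_i\sim\kappa_i\eps$. Therefore, for a constant $c>0$ and all
small $\eps$,
\begin{equation}\label{eq:spec}
\eps^{-1}x^{1/\eps}f_i(x^{1/\eps})\to\kappa_ix^{\kappa_i}\ \text{ locally uniformly in }x\in(0,1),
\qquad f_i(\lambda)\ge c\,\eps\lambda^{-2d_i}.
\end{equation}

A \emph{stationary coupling} is a strictly stationary $\R^q$-valued sequence $(\eta_t)_{t\in\Z}$ such that,
for each $j$, the sequences $(\eta_{t,i})_{t\in\Z}$, $i\in I_j$, are independent, centered and Gaussian
with spectral densities $f_i$. The dependence between different groups is arbitrary. Let $\mathcal M_\eps$
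be the set of laws of $\eta_0$ over all stationary couplings. Let $\gamma$ be the standard normal law on
$\R^q$, and let $\Gamma$ be the set of laws on $\R^q$ under which each $x_{I_j}$ is standard normal.
The set $\Gamma$ is weakly compact and contains $\mathcal M_\eps$. We equip it with the Prokhorov metric.

Fix Borel functions $G_j:\R^{I_j}\to\R$, not depending on $\eps$. The prescribed law of the $j$th component
is that of the subordinated sequence
\begin{equation}\label{eq:margin}
X_{t,j}=G_j(\eta_{t,I_j}),\qquad t\in\Z .
\end{equation}
We always assume that the distribution function $F_j$ of $X_{0,j}$ is continuous. Let $\mathcal C_\eps$ be
the Fr\'echet class of these $p$ sequences. Put $T_j=F_j\circ G_j$ and
$T(x)=(T_1(x_{I_1}),\dots,T_p(x_{I_p}))$. For $\mu\in\Gamma$, we identify the image measure $T_*\mu$ with its
distribution function, which is a copula. Copulas carry the supremum norm. The following special case,
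in which $T_j$ is the standard normal distribution function $\Phi$, will be used for explicit results.

\begin{condition}\label{cond:mono}
We have $q=p$ and $I_j=\{j\}$, and each $G_j$ is strictly increasing.
\end{condition}

\begin{lemma}\label{lem:lift}
(i) Let $\mathbf X$ be a stationary $\R^p$-valued sequence. For each $j$, let $(X_j',Y_j')$ be a jointly
stationary pair of sequences, where $X_j'$ has the law of the $j$th component $X_j$ of $\mathbf X$. Then
$\mathbf X$ extends to a stationary sequence $(\mathbf X,Y_1,\dots,Y_p)$ in which $(X_j,Y_j)$ has the law
of $(X_j',Y_j')$ for every $j$.

(ii) We have $\mathcal C_\eps=T_*\mathcal M_\eps$, and $T_*$ is continuous on $\Gamma$.
\end{lemma}

\begin{proof}
(i) Given $\mathbf X$, draw the $Y_j$ independently from the conditional laws of $Y_j'$ given $X_j'=X_j$.
By their almost sure uniqueness, these conditional laws commute with the shift. So the result is stationary.

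(ii) The inclusion $\supset$ is clear, and $\subset$ follows from (i) with $Y_j'$ the Gaussian sequences in
(\ref{eq:margin}). For $\delta>0$ choose continuous $\widetilde T_j$ with
$\int|T_j-\widetilde T_j|\,\mathrm d\gamma<\delta$. Then $\int|T-\widetilde T|\,\mathrm d\mu<p\delta$ for all
$\mu\in\Gamma$, so $T_*$ is weakly continuous on $\Gamma$. Weak convergence of copulas is uniform convergence.
\end{proof}

\begin{remark}\label{rem:emp}
The class $\mathcal C_\eps$ also confines the empirical copula when $\mathbf X$ has the prescribed components
but is not jointly stationary. Consider the empirical measure of the first $n$ shifts of the path of
$\mathbf X$. Each component is ergodic, so almost surely the $p$ marginals of this measure converge to the
prescribed laws. The measures are therefore tight, and their limit points are stationary with those
marginals. Since the $F_j$ are continuous, almost surely every limit point of the empirical copula of
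$\mathbf X_1,\dots,\mathbf X_n$ belongs to $\mathcal C_\eps$.
\end{remark}

\subsection{Copulas of coupled Brownian motions}

Let $\mathcal M_0$ be the set of laws of $M(1)$, where $(M(s))_{0\le s\le1}$ is a continuous $\R^q$-valued
martingale on some filtered probability space, with $M(0)=0$ and
\begin{equation}\label{eq:bracket}
\langle M_i\rangle_s=s^{\kappa_i},\qquad
\langle M_i,M_{i'}\rangle_s=0\quad\text{for distinct }i,i'\text{ in the same group}.
\end{equation}
By L\'evy's characterization, each $M_{I_j}$ has the law of $(B_i(s^{\kappa_i}))_{i\in I_j}$ with independent
Brownian motions $B_i$. Thus $\mathcal M_0\subset\Gamma$, and we define the class of \emph{Brownian copulas} by
\begin{equation*}
\mathcal B=T_*\mathcal M_0 .
\end{equation*}

Let $\mathcal R$ be the compact convex set of positive semidefinite $q\times q$ matrices whose diagonal
blocks $I_j\times I_j$ are identity matrices. Let $\Lambda(s)$ be the diagonal matrix with entries
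$\Lambda_i(s)=(\kappa_is^{\kappa_i-1})^{1/2}$. By the Kunita--Watanabe inequality, (\ref{eq:bracket}) is
equivalent to $\mathrm d\langle M\rangle_s=\Lambda(s)R(s)\Lambda(s)\,\mathrm ds$ for a predictable
$\mathcal R$-valued process $R$. The representation theorem for martingales with absolutely continuous
brackets \citep[Section 3.4]{Karatzas1991} then gives, on an extension of the space, a $q$-dimensional
Brownian motion $B$ with
\begin{equation}\label{eq:rep}
M(1)=\int_0^1\Lambda(s)R(s)^{1/2}\,\mathrm dB(s).
\end{equation}

\section{Weak convergence of the block averages}

Let $\eta$ be any stationary coupling. Put $N=\lceil\eps^{-2}\rceil$, and let $U$ be uniform on
$\{0,\dots,2^N-1\}$ and independent of $\eta$. For $s\in(0,1]$ put
$m(s)=\min\{N,\lfloor\eps^{-1}\log_2(1/s)\rfloor\}$, and let $Q(s)$ be the dyadic block of length
$2^{m(s)}$ that contains $U$. Define
\begin{equation}\label{eq:mart}
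M^\eps(s)=\frac1{|Q(s)|}\sum_{t\in Q(s)}\eta_t=\E\big[\eta_U\,\big|\,\eta,\,Q(s)\big].
\end{equation}
The $\sigma$-fields on the right increase with $s$. Hence $M^\eps$ is an $\R^q$-valued martingale, whatever
the dependence between the groups is. Its terminal value $\eta_U$ has the law of $\eta_0$, and
$\E|M^\eps(s)|^2\le q$.

\begin{lemma}\label{lem:block}
Under Condition \ref{cond:spec}, for each $j$, the finite-dimensional distributions of $M^\eps_{I_j}$ converge
as $\eps\to0$ to those of $(B_i(s^{\kappa_i}))_{i\in I_j}$, where the $B_i$ are independent Brownian motions.
\end{lemma}

\begin{proof}
Given $U$, the processes $M_i^\eps$, $i\in I_j$, are independent, centered and Gaussian, with covariances
\begin{equation*}
\int_0^\pi\mathrm{Re}\big(D_s(\lambda)\overline{D_{s'}(\lambda)}\big)f_i(\lambda)\,\mathrm d\lambda,\qquad
D_s(\lambda)=\frac1{|Q(s)|}\sum_{t\in Q(s)}e^{\mathrm i(t-U)\lambda}.
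\end{equation*}
We have $|D_s|\le1$, $|D_s(\lambda)-1|\le|Q(s)|\lambda$ and $|D_s(\lambda)|\le\pi/(|Q(s)|\lambda)$. For small
$\eps$, the length $|Q(s)|$ lies between $s^{-1/\eps}/2$ and $s^{-1/\eps}$. So
$D_s(x^{1/\eps})\to\mathbb I\{x<s\}$ for $x\in(0,1)\setminus\{s\}$, uniformly in $U$.

By (\ref{eq:spec}) and Scheff\'e's lemma, the image of $f_i(\lambda)\,\mathrm d\lambda$ under
$\lambda\mapsto\lambda^\eps$ converges in total variation to the law $\kappa_ix^{\kappa_i-1}\mathrm dx$ on
$(0,1)$. The covariances therefore converge to $\min(s,s')^{\kappa_i}$, uniformly in $U$.
\end{proof}

\begin{proposition}\label{prop:nec}
Assume Condition \ref{cond:spec}. If $\eps_n\to0$ and $\mu_n\in\mathcal M_{\eps_n}$ converges weakly to
$\mu$, then $\mu\in\mathcal M_0$.
\end{proposition}

\begin{proof}
Form the martingales (\ref{eq:mart}) from couplings that realize the $\mu_n$. By the second moment bound,
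along a subsequence their restrictions to the rational $s\in(0,1]$ converge in law to a process $M$, and
$M(1)$ has law $\mu$. The same bound gives uniform integrability. Hence, for rationals
$s_1<\dots<s_m$ and bounded continuous $\psi$, the identity
\begin{equation*}
\E\big[(M(1)-M(s_m))\,\psi(M(s_1),\dots,M(s_m))\big]=0
\end{equation*}
is inherited from the $M^{\eps_n}$.

By Lemma \ref{lem:block}, each $M_{I_j}$ has the law of $(B_i(s^{\kappa_i}))_{i\in I_j}$ on the rationals.
So $M$ extends to a process on $[0,1]$ that starts at $0$ and is continuous, both almost surely and in $L^2$.
The extension is a martingale in its own filtration. The brackets within a group are limits of sums of
products of increments of that group. They are thus determined by its law, and (\ref{eq:bracket}) holds.
\end{proof}

\section{Convergence of the Fr\'echet classes}

\subsection{Finite schemes}

We first replace (\ref{eq:rep}) by a recursion with finitely many steps. A \emph{scheme} consists of the
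following data, none of which depends on $\eps$.
\begin{enumerate}
\item[(a)] Numbers $0<s_1^-<s_1^+<s_2^-<\dots<s_K^+<1$, and variances $a_{k,i}$ with
\begin{equation}\label{eq:a}
0<a_{k,i}<\kappa_i(s_k^-)^{\kappa_i}\log(s_k^+/s_k^-),\qquad k=1,\dots,K,\quad i=1,\dots,q.
\end{equation}
Put $b_{k,i}=\sum_{l<k}a_{l,i}$, and call $k$ \emph{eligible} if $2q\,a_{k,i}\le b_{k,i}$ for all $i$.
\item[(b)] Numbers $\theta\in(0,1/(2q)]$ and $L<\infty$.
\item[(c)] Borel maps $R_k:[0,1]\times(\R^q)^{k-1}\to\mathcal R$ such that
$R_k(\omega,u_1,\dots,u_{k-1})=\Id$ unless $k$ is eligible and $|u_1+\dots+u_{k-1}|\le L$.
\end{enumerate}
The upper bound in (\ref{eq:a}) is at most $(s_k^+)^{\kappa_i}-(s_k^-)^{\kappa_i}$, so $\sum_ka_{k,i}<1$. Let
$A_k$ and $A_0$ be the diagonal matrices with entries $a_{k,i}^{1/2}$ and $(1-\sum_ka_{k,i})^{1/2}$.

Let $\omega$ be uniform on $[0,1]$, and let $Z_0,Z_k,Z_k'$ have law $\gamma$, all independent. For
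$\alpha,\alpha'\in[0,1]^K$ define recursively, with $R_k=R_k(\omega,U_1,\dots,U_{k-1})$,
\begin{equation}\label{eq:UV}
U_k=\sqrt{1-\theta}\,A_k\big(\alpha_kR_k+(1-\alpha_k)\Id\big)^{1/2}Z_k,\qquad
V_k=\sqrt\theta\,A_k\big(\alpha_k'R_k+(1-\alpha_k')\Id\big)^{1/2}Z_k'.
\end{equation}
Thus $U_k$ is the part of step $k$ that later steps can observe. Let $\mu_{\alpha,\alpha'}$ be the law of
$\sum_k(U_k+V_k)+A_0Z_0$. The \emph{law of the scheme} is the one obtained when all $\alpha_k=\alpha_k'=1$.
The other values will describe boundary effects in the stationary construction.

Within one group, the conditional law of $(U_k,V_k)$ given the earlier steps is a fixed normal law with
diagonal covariance. Hence the coordinates of $U_1,V_1,\dots,U_K,V_K$ in one group are independent normal
variables, and $\mu_{\alpha,\alpha'}\in\Gamma$.

\begin{lemma}\label{lem:dense}
Every element of $\mathcal M_0$ is a weak limit of laws of schemes.
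\end{lemma}

\begin{proof}
Start from (\ref{eq:rep}). For $n\ge2$ put $K=n-1$, $s_k^-=k/n$ and $s_k^+=(k+1)/n-n^{-2}$. Let $a_{k,i}$ be
$1-1/n$ times the upper bound in (\ref{eq:a}). The step function $\Lambda_n$ that equals $\sqrt nA_k$ on
$[k/n,(k+1)/n)$ for $k\ge1$, and $0$ on $[0,1/n)$, converges pointwise to $\Lambda$ on $(0,1)$. Its diagonal
entries have $L^2$-norm at most one, and those of $\Lambda$ have norm one. By Fatou's lemma the norms converge.
Hence $\Lambda_n\to\Lambda$ in $L^2$ and $A_0\to0$. Also, for each $s\in(0,1)$, the index $\lfloor ns\rfloor$
is eligible for large $n$.

Put $\bar R_k=n\int_{(k-1)/n}^{k/n}R(s)\,\mathrm ds\in\mathcal R$ for eligible $k$, and $\bar R_k=\Id$ otherwise.
By Lebesgue's differentiation theorem, $\bar R_{\lfloor ns\rfloor}\to R(s)$ almost everywhere. By It\^o's isometry,
\begin{equation*}
\sum_{k=1}^KY_k\to M(1)\ \text{ in }L^2,\qquad
Y_k=\sqrt n\,A_k\bar R_k^{1/2}\big(B(\tfrac{k+1}n)-B(\tfrac kn)\big).
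\end{equation*}

Given $(\bar R_l,Y_l)_{l<k}$ and $\bar R_k$, the vector $Y_k$ has law $N(0,A_k\bar R_kA_k)$. The conditional law
of $\bar R_k$ given $(\bar R_l,Y_l)_{l<k}$ can be sampled with a new uniform variable, and all these uniform
variables can be coded in one variable $\omega$. So, without changing the joint law, we may assume that
$\bar R_k$ is a Borel function of $(\omega,Y_1,\dots,Y_{k-1})$ and that $Y_k=A_k\bar R_k^{1/2}Z_k$.

Express these functions in the variables $u_l=\sqrt{1-\theta}\,Y_l$, and replace their values by $\Id$ where
$|u_1+\dots+u_{k-1}|>L$. This defines a scheme. Outside the event $\{\max_k|Y_1+\dots+Y_k|>L\}$ its outcome is
$\sqrt{1-\theta}\sum_kY_k+\sum_kV_k+A_0Z_0$, and $\E|\sum_kV_k|^2\le q\theta$. Let $L\to\infty$ and
$\theta\to0$, and then $n\to\infty$.
\end{proof}

The restrictions in (c) are there to give the following bound.

\begin{lemma}\label{lem:bound}
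For each scheme there is $D<\infty$ such that $\mu_{\alpha,\alpha'}\le D\gamma$ for all $\alpha,\alpha'$.
\end{lemma}

\begin{proof}
Put $W=\sum_k(U_k+V_k)$ and
\begin{equation*}
W_k'=U_k+\sum_{l\le k}V_l,\qquad W_k''=\sum_{l>k}A_l\big(\sqrt{1-\theta}\,Z_l+\sqrt\theta\,Z_l'\big).
\end{equation*}
If all $R_k=\Id$, then $W=W_0''$. If $k$ is the last index with $R_k\ne\Id$, then $k$ is eligible and
$|W-W_k'-W_k''|=|\sum_{l<k}U_l|\le L$. Since $W_k'$ and $W_k''$ are independent, for $x\in\R^q$,
\begin{equation*}
\E e^{x\cdot W}\le\E e^{x\cdot W_0''}+\sum_{k\text{ eligible}}e^{L|x|}\,\E e^{x\cdot W_k'}\,\E e^{x\cdot W_k''}.
\end{equation*}
The $i$th coordinate of $W_k'$ is centered normal with variance $\theta b_{k,i}+a_{k,i}$, which is at most
$b_{k,i}/q$ for eligible $k$. H\"older's inequality gives
$\E e^{x\cdot W_k'}\le\exp(\frac12\sum_ib_{k,i}x_i^2)$. Hence the $k$th term of the sum is at most
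\begin{equation*}
\exp\big(L|x|-\tfrac12|A_kx|^2\big)\exp\big(\tfrac12|x|^2-\tfrac12|A_0x|^2\big).
\end{equation*}
The first factor is bounded in $x$, and the second equals $\E e^{x\cdot W_0''}$. Thus
$\E e^{x\cdot W}\le D'\exp(\frac12|x|^2-\frac12|A_0x|^2)$, with $D'$ depending only on the scheme.

Now use $-\frac12|A_0^{-1}y|^2\le-x\cdot y+\frac12|A_0x|^2$ with $y=x-W$. Up to a constant factor, the density of
$W+A_0Z_0$ at $x$ is
\begin{equation*}
\E e^{-|A_0^{-1}(x-W)|^2/2}\le e^{-|x|^2+|A_0x|^2/2}\,\E e^{x\cdot W}\le D'e^{-|x|^2/2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Decomposition into scales and correction of small errors}

Fix a scheme. An interval $P\subset\Z$ has \emph{level} $k$ if its cardinality lies in
\begin{equation*}
\mathcal L_k=\big\{\ell\in\mathbb N:(s_k^+)^{-1/\eps}\le\ell\le(s_k^-)^{-1/\eps}\big\}.
\end{equation*}
Put $\sigma_k=\sum_{\ell\in\mathcal L_k}1/\ell\sim\eps^{-1}\log(s_k^+/s_k^-)$, and give such an interval the
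weight $w_P=1/(\sigma_k|P|^2)$. The level $k$ intervals through a given point have total weight one. If the
$\zeta_P$ are independent standard normal variables, then $\sum_{P\ni t}\sqrt{w_P}\,\zeta_P$, summed over
level $k$, is a stationary sequence with spectral density
\begin{equation*}
\varphi_k(\lambda)=\frac1{\pi\sigma_k}\sum_{\ell\in\mathcal L_k}\frac{\sin^2(\ell\lambda/2)}{\ell^2\sin^2(\lambda/2)}.
\end{equation*}

\begin{lemma}\label{lem:dom}
Under Condition \ref{cond:spec}, for each scheme there is $c_0>0$ such that, for all small $\eps$ and all $i$,
\begin{equation*}
f_i\ge\sum_{k=1}^Ka_{k,i}\varphi_k+\frac{c_0\eps}\pi\qquad\text{on }(0,\pi).
\end{equation*}
\end{lemma}

\begin{proof}
We have $\sum_{\ell\ge1}\ell^{-2}\sin^2(\ell y)=y(\pi-y)/2$ on $[0,\pi]$, $|\sin\ell y|\le\ell|\sin y|$, and
$\sin(\lambda/2)\ge\lambda/\pi$. These give, respectively, the three bounds in
\begin{equation}\label{eq:three}
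\sigma_k\varphi_k(\lambda)\le\min\Big\{\frac{\lambda}{4\sin^2(\lambda/2)},\ (s_k^-)^{-1/\eps},\
\frac{2\pi(s_k^+)^{1/\eps}}{\lambda^2}\Big\}.
\end{equation}
Choose $r>1$ and $v>0$ such that the intervals $J_k=[s_k^-/r,\,rs_k^+]$ are disjoint subsets of $(0,1)$ and
\begin{equation*}
a_{k,i}\le(1-3v)\,\kappa_i(s_k^-/r)^{\kappa_i}\log(s_k^+/s_k^-)\qquad\text{for all }k,i.
\end{equation*}
We distinguish three cases.

If $\lambda^\eps\in J_k$, the first bound in (\ref{eq:three}) is $(1+o(1))/\lambda$. Then (\ref{eq:spec}) gives
$a_{k,i}\varphi_k(\lambda)\le(1-2v)f_i(\lambda)$ for small $\eps$.

If $\lambda<\lambda_0:=(s_k^-/r)^{1/\eps}$, then $f_i(\lambda)\ge c\eps\lambda_0^{-2d_i}\ge c'\eps/\lambda_0$,
because $\lambda_0^{1-2d_i}$ has a positive limit. The second bound gives
$\varphi_k(\lambda)/f_i(\lambda)=O(r^{-1/\eps})$.

If $\lambda^\eps>rs_k^+$, then $f_i(\lambda)\ge c'\eps/\lambda$. The third bound again gives
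$\varphi_k(\lambda)/f_i(\lambda)=O(r^{-1/\eps})$.

These estimates are uniform in $\lambda$, and $\lambda^\eps$ lies in at most one $J_k$. Hence
$\sum_ka_{k,i}\varphi_k\le(1-v)f_i$ for small $\eps$. Finally, $vf_i\ge vc\eps/\pi$ by (\ref{eq:spec}).
\end{proof}

So each Gaussian sequence contains the $K$ scales and, in addition, a white noise of variance $c_0\eps$. The next
lemma shows that recoupling this white noise across the groups can produce any sufficiently small change of the
density at one time.

\begin{lemma}\label{lem:corr}
Let $0<\delta<1$. Let $h$ be a Borel function on $\R^q$ with $|h|\le\delta^2/(2p^2)$ and $(1+h)\gamma\in\Gamma$.
Then there is a probability kernel $\mathsf K(\xi,\mathrm dx)$ on $\R^q$ with the following properties.
\begin{enumerate}
\item[(i)] For all $\xi$ and $j$, the law of $x_{I_j}$ under $\mathsf K(\xi,\cdot)$ is $N(\xi_{I_j},\delta\,\Id)$.
\item[(ii)] If $\xi\sim N(0,(1-\delta)\Id)$, then $\E\,\mathsf K(\xi,\cdot)=(1+h)\gamma$.
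\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y,Y'$ be jointly normal standard vectors with cross-covariance $(1-\delta)\Id$, and let $Y''$ be an
independent copy of $Y$. The Hermite expansion gives
$\mathrm{Cov}(F(Y),F(Y'))\le(1-\delta)\mathrm{Var}F(Y)$. For an indicator function $F$, this says that
$\E|F(Y)-F(Y')|\ge\delta\,\E|F(Y)-F(Y'')|$. Integrating over level sets and using Jensen's inequality, we get
\begin{equation}\label{eq:cheeger}
\delta\,\E|F(Y)-\E F(Y)|\le\E|F(Y)-F(Y')|\qquad\text{for all integrable }F.
\end{equation}

Let $X=\xi+\sqrt\delta Z$, with $\xi$ as in (ii) and an independent $Z\sim\gamma$. Let $F\in L^1(\gamma)$, and let
$\psi=\sum_j\psi_j(X_{I_j},\xi)$ have integrable terms. We claim that
\begin{equation}\label{eq:dual}
|\E[h(X)F(X)]|\le\E|F(X)+\psi|.
\end{equation}
Let $E_j$ denote integration of $x_{I_j}$ against the standard normal law. Let $\Delta_j$ denote the change in a
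function of $(X,\xi)$ when $Z_{I_j}$ is replaced by an independent copy. For $j\ne j'$ we have
$\Delta_j\Delta_{j'}\psi=0$. The groups are independent, so we may apply (\ref{eq:cheeger}) in group $j$ and then
in group $j'$, with the other variables frozen. This gives
\begin{equation*}
\delta^2\|(1-E_j)(1-E_{j'})F\|_{L^1(\gamma)}\le\E|\Delta_j\Delta_{j'}F(X)|\le4\,\E|F(X)+\psi|.
\end{equation*}
Expand $\prod_l(E_l+(1-E_l))$ and sort the terms by the first two indices at which $1-E_l$ occurs. We obtain
\begin{equation*}
F=F^*+\sum_{j<j'}\Big(\prod_{l<j',\,l\ne j}E_l\Big)(1-E_j)(1-E_{j'})F,
\end{equation*}
where $F^*$ is a sum of functions of one group each. Since $(1+h)\gamma\in\Gamma$, we have
$\int hF^*\,\mathrm d\gamma=0$. The $E_l$ are contractions of $L^1(\gamma)$, and
$4\binom p2\delta^{-2}\sup|h|\le1$. This proves (\ref{eq:dual}).

By (\ref{eq:dual}), the map $F(X)+\psi\mapsto\E[h(X)F(X)]$ is a well-defined linear functional of norm at most
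one on a subspace of $L^1(\sigma(X,\xi))$. The Hahn--Banach theorem gives a Borel function $H$ with $|H|\le1$,
\begin{equation*}
\E[H(X,\xi)\mid X]=h(X),\qquad\E[H(X,\xi)\mid X_{I_j},\xi]=0\quad\text{for all }j.
\end{equation*}
Let $\mathsf K(\xi,\cdot)$ have density $1+H(\cdot,\xi)$ with respect to $N(\xi,\delta\,\Id)$. On the null set of
$\xi$ where (i) fails, take $H(\cdot,\xi)=0$.
\end{proof}

\subsection{Stationary realization and the limit theorem}

\begin{proposition}\label{prop:suf}
Assume Condition \ref{cond:spec}. Let $\mu$ be the law of a scheme, and let $\tau\in(0,1)$. For all
sufficiently small $\eps$ there is an ergodic stationary coupling $\eta$ such that $\eta_0$ has exactly the law
$(1-\tau)\mu+\tau\gamma$.
\end{proposition}

\begin{proof}
\emph{Step 1: nested cells.} Choose $z_0,\dots,z_K\in(0,1)$ with $z_{k-1}<s_k^-<s_k^+<z_k$, and put
$N_k=2^{\lfloor\eps^{-1}\log_2(1/z_k)\rfloor}$. There is $c_1>0$ such that, for small $\eps$ and $k=1,\dots,K$,
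\begin{equation}\label{eq:sep}
\frac{\max\mathcal L_k}{N_{k-1}}\le e^{-c_1/\eps},\qquad\frac{N_k}{\min\mathcal L_k}\le e^{-c_1/\eps}.
\end{equation}
Let $\Theta$ be uniform on $\{0,\dots,N_0-1\}$. The \emph{$k$-cells} are the intervals
$\Theta+mN_k+\{0,\dots,N_k-1\}$, $m\in\Z$. Each $k$-cell lies in one $(k-1)$-cell. Independently of everything
else, give each $0$-cell its own uniform variable $\omega$, and declare it \emph{active} with probability
$1-\tau$ and \emph{passive} otherwise.

The total weight of the level $k$ intervals that contain a given $k$-cell is
\begin{equation*}
m_k=\sum_{\ell\in\mathcal L_k}\frac{\ell-N_k+1}{\sigma_k\ell^2}\ge1-e^{-c_1/\eps}.
\end{equation*}
So $\pi_k=(1-\theta)/m_k$ lies in $(0,1)$ for small $\eps$.

\emph{Step 2: the sequence.} Attach independent vectors $Z_P,Z_P'\sim\gamma$ to every interval $P$ of level
$1,\dots,K$. We define matrices $S_P$ and vectors $U_k(Q)$ by recursion on the level. Let $P$ have level $k$.
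If $P\subset Q_{k-1}\subset\dots\subset Q_0$, where $Q_l$ is an $l$-cell and $Q_0$ is active with variable
$\omega$, put
\begin{equation*}
S_P=R_k\big(\omega,U_1(Q_1),\dots,U_{k-1}(Q_{k-1})\big)^{1/2}.
\end{equation*}
In all other cases put $S_P=\Id$. For a $k$-cell $Q$ and $t\in\Z$, summing over intervals of level $k$, put
\begin{align*}
U_k(Q)&=\sqrt{\pi_k}\,A_k\sum_{P\supset Q}\sqrt{w_P}\,S_PZ_P,\\
Y_k(t)&=A_k\sum_{P\ni t}\sqrt{w_P}\,S_P\big(\sqrt{\pi_k}\,Z_P+\sqrt{1-\pi_k}\,Z_P'\big).
\end{align*}

Let $\delta=c_0\eps$. Let $Y_0$ be a stationary centered Gaussian sequence, independent of the rest, whose
coordinates are independent with spectral densities $f_i-\sum_ka_{k,i}\varphi_k-\delta/\pi$. These are
nonnegative by Lemma \ref{lem:dom}. Put $\xi_t=\sum_{k=0}^KY_k(t)$. Given all the variables so far, draw the
$\eta_t$ independently, from $N(\xi_t,\delta\,\Id)$ if $t$ lies in an active $0$-cell and from
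$\mathsf K(\xi_t,\cdot)$ otherwise. Here $\mathsf K$ is the kernel of Lemma \ref{lem:corr} for a function $h$
chosen in Step 5.

The sequence $\eta$ is a shift-equivariant function of three independent objects: the periodic grid, an
i.i.d.\ sequence, and $Y_0$. For the i.i.d.\ sequence, index the variables of intervals and cells by their left
endpoints, and add one uniform variable at each $t$ for the final draw. The first object is ergodic and the
other two are mixing. Hence $\eta$ is stationary and ergodic.

\emph{Step 3: the laws of the groups.} Fix $j$. The rows of $S_P$ with indices in $I_j$ are orthonormal, because
$S_PS_P^\top\in\mathcal R$. At level $k$, the matrices $S_P$ are determined by the cells, their marks and the
lower levels. Given these, the vectors $(S_PZ_P)_{I_j}$ and $(S_PZ_P')_{I_j}$ of level $k$ are independent and
standard normal. By induction, they are independent and standard normal over all levels together.

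By Lemma \ref{lem:corr}(i), the vectors $(\eta_t-\xi_t)_{I_j}$ are i.i.d.\ $N(0,\delta\,\Id)$ and independent of
all earlier variables. So the coordinates $i\in I_j$ of $\eta$ are independent Gaussian sequences, and the
spectral densities of their summands add up to $f_i$. Thus $\eta$ is a stationary coupling.

\emph{Step 4: the law in an active cell.} Let $Q_k$ be the $k$-cell that contains $0$. Condition on $\Theta$ and
on $Q_0$ being active. Put $U_k=U_k(Q_k)$ and $V_k=Y_k(0)-U_k$. For an interval $P\ni0$ of level $k$, we have
$S_P=R_k(\omega,U_1,\dots,U_{k-1})^{1/2}$ if $P\subset Q_{k-1}$, and $S_P=\Id$ otherwise. Which case occurs
depends only on $\Theta$.

Given the lower levels, $U_k$ and $V_k$ are linear in disjoint families of the vectors $Z_P,Z_P'$, with total
weights $\pi_km_k=1-\theta$ and $\theta$. So they have the conditional law specified by (\ref{eq:UV}), for some
$\alpha_k,\alpha_k'\in[0,1]$ determined by $\Theta$. The remaining summand $Y_0(0)+\eta_0-\xi_0$ is independent of
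them and has law $N(0,A_0^2)$. Hence the conditional law of $\eta_0$ is $\mu_{\alpha,\alpha'}$.

All $\alpha_k$ and $\alpha_k'$ equal one unless, for some $k$, the point $0$ is at distance less than
$\max\mathcal L_k$ from an end of $Q_{k-1}$. By (\ref{eq:sep}), this event has probability at most
$2Ke^{-c_1/\eps}$. Let $\bar\mu$ be the law of $\eta_0$ given only that $Q_0$ is active. It belongs to $\Gamma$
and does not depend on $h$. By Lemma \ref{lem:bound},
\begin{equation*}
\Big|\frac{\mathrm d(\mu-\bar\mu)}{\mathrm d\gamma}\Big|\le2KDe^{-c_1/\eps}.
\end{equation*}

\emph{Step 5: correction in the passive cells.} Take
\begin{equation*}
h=\frac{1-\tau}{\tau}\,\frac{\mathrm d(\mu-\bar\mu)}{\mathrm d\gamma}.
\end{equation*}
For small $\eps$ we have $|h|\le(c_0\eps)^2/(2p^2)$, and $(1+h)\gamma\in\Gamma$ because $\mu,\bar\mu\in\Gamma$. So
Lemma \ref{lem:corr} applies. If $Q_0$ is passive, then $S_P=\Id$ for every $P\ni0$. In that case
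$\xi_0\sim N(0,(1-\delta)\Id)$, and so $\eta_0\sim(1+h)\gamma$. The unconditional law of $\eta_0$ is therefore
\begin{equation*}
(1-\tau)\bar\mu+\tau(1+h)\gamma=(1-\tau)\mu+\tau\gamma.\qedhere
\end{equation*}
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond:spec}. Let the components be given by (\ref{eq:margin}), with fixed Borel functions
$G_j$ and continuous distribution functions $F_j$.
\begin{enumerate}
\item[(i)] The sets $\mathcal M_0$ and $\mathcal B$ are compact, and in Hausdorff distance
\begin{equation*}
\mathcal M_\eps\to\mathcal M_0,\qquad\mathcal C_\eps\to\mathcal B\qquad\text{as }\eps\to0.
\end{equation*}
In particular, a copula outside $\mathcal B$ is incompatible with the components for all sufficiently small $\eps$.
\item[(ii)] There is a dense subset of $\mathcal B$ with the following property. Each of its members is, for all
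sufficiently small $\eps$, exactly the copula of a stationary ergodic sequence with the prescribed components.
\end{enumerate}
In both parts, the threshold for $\eps$ depends on the copula.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the set of laws $(1-\tau)\mu+\tau\gamma$ in Proposition \ref{prop:suf}. Each of them lies in
$\mathcal M_\eps$ for all small $\eps$. So every point of the closure $\overline{\mathcal D}$ is a limit of laws
$\mu_n\in\mathcal M_{\eps_n}$ with $\eps_n\to0$, and Proposition \ref{prop:nec} gives
$\overline{\mathcal D}\subset\mathcal M_0$. Lemma \ref{lem:dense} gives the reverse inclusion. Hence
$\mathcal M_0=\overline{\mathcal D}$ is a closed subset of the compact set $\Gamma$.

Fix $\delta>0$. By Proposition \ref{prop:nec} and the compactness of $\Gamma$, the set $\mathcal M_\eps$ lies in the
$\delta$-neighborhood of $\mathcal M_0$ for small $\eps$. Conversely, $\mathcal D$ contains a finite $\delta$-net of
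$\mathcal M_0$, and this net lies in $\mathcal M_\eps$ for small $\eps$. Thus $\mathcal M_\eps\to\mathcal M_0$.

By Lemma \ref{lem:lift}, $T_*$ is uniformly continuous on $\Gamma$ and maps $\mathcal M_\eps$ onto
$\mathcal C_\eps$. This proves (i). For (ii), take $T_*\mathcal D$ and apply (\ref{eq:margin}) to the ergodic
couplings of Proposition \ref{prop:suf}.
\end{proof}

\begin{remark}
The theorem gives the limiting value of stationary optimal transport for every bounded continuous function
$\phi$ on $\R^q$:
\begin{equation*}
\lim_{\eps\to0}\ \sup_\eta\E\phi(\eta_0)=\max_M\E\phi(M(1)).
\end{equation*}
If all $\kappa_i$ are equal and $\phi$ is also Lipschitz, the right-hand side is Peng's $G$-normal expectation for
the covariance set $\mathcal R$, see \citet{Denis2011} and \citet{Dolinsky2012}. For $p=q=2$ it equals $u(1,0)$,
where $u$ is the bounded viscosity solution of
$\partial_su=\frac12\Delta u+|\partial_{x_1}\partial_{x_2}u|$ with $u(0,\cdot)=\phi$.
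\end{remark}

The same limit appears for linear processes with non-Gaussian innovations.

\begin{corollary}\label{cor:linear}
Let $q=p$ and assume Condition \ref{cond:spec}. Let the $j$th component be
$X_{t,j}=\sum_k\psi_{k,j}e_{t-k,j}$, with square summable coefficients and spectral density $f_j$. Let
$(e_{t,j})_{t\in\Z}$ be i.i.d.\ with mean zero, variance one and a law not depending on $\eps$. Then the
Fr\'echet class of these components converges, in Hausdorff distance, to the class $\mathcal B$ obtained under
Condition \ref{cond:mono}.
\end{corollary}

\begin{proof}
Fix $j$ and drop it from the notation. The central limit theorem holds in the quadratic Wasserstein distance. So
$(e_1,\dots,e_m)$ can be coupled with independent standard normal variables $Z_1,\dots,Z_m$ in such a way that
\begin{equation*}
v_m(\lambda)=\frac1m\,\E\Big|\sum_{t=1}^m(e_t-Z_t)e^{\mathrm it\lambda}\Big|^2
\end{equation*}
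satisfies $v_m(0)\to0$ as $m\to\infty$. Concatenate independent copies of this block and shift them uniformly
modulo $m$. This gives a jointly stationary pair $(e_t,Z_t)$ of i.i.d.\ sequences.

The sequence $\eta_t=\sum_k\psi_kZ_{t-k}$ is Gaussian with spectral density $f$. Since $f$ concentrates at $0$,
\begin{equation*}
\E(X_0-\eta_0)^2=\int_0^\pi v_m(\lambda)f(\lambda)\,\mathrm d\lambda\to v_m(0)\qquad\text{as }\eps\to0.
\end{equation*}
Apply Lemma \ref{lem:lift}(i) in both directions, and let $\eps\to0$ and then $m\to\infty$. This shows that the
Hausdorff distance between $\mathcal M_\eps$ and the set of possible laws of $\mathbf X_0$ tends to zero. By
Theorem \ref{thm:main}, the latter set converges to $\mathcal M_0$.

Since $f$ is unbounded, infinitely many $\psi_k$ are nonzero. So $X_0$ has no atoms, by L\'evy's theorem on infinite
convolutions. For laws with continuous margins, weak convergence to a law with continuous margins implies uniform
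convergence of the copulas. Together with the compactness of $\mathcal M_0$, this proves the claim.
\end{proof}

\section{Bounds for the compatible copulas}

\subsection{Sharp bounds as the memory parameters tend to $1/2$}

Write $C^{\mathrm{Ga}}_\rho$ for the Gaussian copula with correlation matrix $\rho$, or with correlation
coefficient $\rho$ if $p=2$. Put
\begin{equation*}
\rho_{jj'}=\frac{2\sqrt{\kappa_j\kappa_{j'}}}{\kappa_j+\kappa_{j'}}
=\lim_{\eps\to0}\frac{\sqrt{(1-2d_j)(1-2d_{j'})}}{1-d_j-d_{j'}}.
\end{equation*}

\begin{theorem}\label{thm:FH}
Under Conditions \ref{cond:spec} and \ref{cond:mono}, uniformly in $\mathbf u\in[0,1]^p$,
\begin{equation*}
\lim_{\eps\to0}\ \sup_{C\in\mathcal C_\eps}C(\mathbf u)=C^{\mathrm{Ga}}_{(\rho_{jj'})}(\mathbf u).
\end{equation*}
If $p=2$, then also $\inf_{C\in\mathcal C_\eps}C(\mathbf u)\to C^{\mathrm{Ga}}_{-\rho_{12}}(\mathbf u)$ uniformly.
\end{theorem}

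\begin{proof}
By Theorem \ref{thm:main}, it suffices to show that these copulas are the largest and the smallest element of
$\mathcal B$. We use a comparison of Slepian type. Let $M_j^*(s)=\int_0^s\Lambda_j\,\mathrm dB$, with the same
scalar Brownian motion $B$ for all $j$. Then $M^*$ satisfies (\ref{eq:bracket}), and $M^*(1)$ is normal with
correlations $\int_0^1\Lambda_j\Lambda_{j'}\,\mathrm ds=\rho_{jj'}$.

Let $\phi(x)=\prod_j\phi_j(x_j)$, where the $\phi_j:\R\to[0,1]$ are smooth and nonincreasing with bounded
derivatives. The function $u(s,x)=\E\phi(x+M^*(1)-M^*(s))$ satisfies
\begin{equation*}
\partial_su+\frac12\sum_{j,j'}\Lambda_j\Lambda_{j'}\partial_{jj'}u=0,\qquad\partial_{jj'}u\ge0\quad\text{for }j\ne j'.
\end{equation*}
For any $M$ as in (\ref{eq:bracket}), It\^o's formula gives
\begin{equation*}
\E\phi(M(1))-\E\phi(M^*(1))=\frac12\sum_{j\ne j'}\E\int_0^1\Lambda_j\Lambda_{j'}\,(R_{jj'}(s)-1)\,
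\partial_{jj'}u(s,M(s))\,\mathrm ds\le0.
\end{equation*}
Letting the $\phi_j$ tend to indicators of half-lines proves the upper bound. For $p=2$, apply it to $(M_1,-M_2)$
to get the lower bound, which is attained by $(M_1^*,-M_2^*)$.
\end{proof}

\begin{corollary}\label{cor:tail}
Assume Conditions \ref{cond:spec} and \ref{cond:mono} with $p=2$.
\begin{enumerate}
\item[(i)] The suprema of Kendall's tau and Spearman's rho over $\mathcal C_\eps$ converge to
$\frac2\pi\arcsin\rho_{12}$ and $\frac6\pi\arcsin(\rho_{12}/2)$, respectively.
\item[(ii)] If $\kappa_1\ne\kappa_2$ and $C$ has a positive upper or lower tail dependence coefficient, then
$C\notin\mathcal C_\eps$ for all sufficiently small $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both rank correlations are continuous and increasing in the copula. So their maxima over $\mathcal B$ are attained at
$C^{\mathrm{Ga}}_{\rho_{12}}$, which gives (i). In (ii) we have $\rho_{12}<1$, so $C^{\mathrm{Ga}}_{\rho_{12}}$ has no
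tail dependence. Neither has any copula below it. Hence $C\notin\mathcal B$.
\end{proof}

Part (ii) applies to the Clayton copulas with positive parameter, the nondegenerate Student copulas, and all
extreme-value copulas other than independence. For an example of (i), let $1-2d_2=4(1-2d_1)$. Then
$\rho_{12}=4/5$, and the largest Kendall's tau tends to about $0.59$.

If $\kappa_1=\kappa_2$, Theorem \ref{thm:FH} returns the classical bounds. The serial dependence still restricts the
copula, as the worst-case tail of a weighted sum shows. For $0<b<1$ put
\begin{equation*}
\Psi_b(y)=\begin{cases}(1+b)\,\Phi\big(y/(1+b)\big),&y\le0,\\[2pt]
1-(1-b)\,\Phi\big(-y/(1-b)\big),&y\ge0.\end{cases}
\end{equation*}

\begin{theorem}\label{thm:sum}
Assume Condition \ref{cond:spec} with $p=q=2$ and $\kappa_1=\kappa_2$. For $0<b<1$ and $z\in\R$,
\begin{equation*}
\lim_{\eps\to0}\ \sup_\eta\Prob(\eta_{0,1}+b\,\eta_{0,2}>z)=\Psi_b(-z),
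\end{equation*}
where the supremum is over all stationary couplings.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} reduces the claim to a control problem whose solution is known, see \citet{McNamara1983} and
\citet{Peng2023}. We include the verification. After a time change, $\kappa_1=\kappa_2=1$. Then $Y=M_1+bM_2$
satisfies $\mathrm d\langle Y\rangle_s=\sigma_s^2\,\mathrm ds$ with $\sigma_s\in[1-b,1+b]$.

The function $\Psi_b$ is $C^2$, convex on $y\le0$ and concave on $y\ge0$. For $\sigma\in[1-b,1+b]$ we have
$y\Psi_b'(y)+\sigma^2\Psi_b''(y)\le0$, with equality for $\sigma=1+b$ if $y\le0$ and for $\sigma=1-b$ if $y\ge0$. By
It\^o's formula, $\Psi_b((Y(s)-z)/\sqrt{1-s})$ is a bounded supermartingale on $[0,1)$. Letting $s\to1$ gives
$\Prob(Y(1)>z)\le\Psi_b(-z)$. By continuity in $z$, also $\Prob(Y(1)\ge z)\le\Psi_b(-z)$.

For the converse, put $e(y)=1$ for $y\le z$ and $e(y)=-1$ for $y>z$. The equation
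$\mathrm dY=(1+b\,e(Y))\,\mathrm dB$, $Y(0)=0$, has a weak solution, obtained by a time change of Brownian motion. Take
$M_1=B$ and $M_2=\int e(Y)\,\mathrm dB$. The supermartingale is then a martingale, so
$\Prob(Y(1)\ge z)\ge\Psi_b(-z)$. Using this at levels $z'\downarrow z$, we see that the suprema over $\mathcal M_0$ of
the probabilities of the open and of the closed half-plane both equal $\Psi_b(-z)$. Theorem \ref{thm:main} and the
portmanteau theorem finish the proof.
\end{proof}

\begin{remark}
For $b=1/2$ and $z=0$ the limit is $3/4$. Every mixture of Gaussian copulas gives $1/2$. The supremum over all
copulas is $1-\max_x\{\Phi(2x)-\Phi(x)\}\approx0.839$, by the sharp bound of \citet{Makarov1981}. So for $p=2$ and
$\kappa_1=\kappa_2$, under Condition \ref{cond:mono}, the class $\mathcal B$ lies strictly between these two classes.
\end{remark}

\subsection{Restrictions at a fixed memory parameter}

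We now fix $d$ and let the short-memory part vary. Let $\mathcal S_d$ be the set of probability densities
$|1-e^{\mathrm i\lambda}|^{-2d}g(\lambda)$ on $(0,\pi)$, where $g$ is a strictly positive even trigonometric
polynomial. These are FARIMA spectral densities, and they satisfy the long-memory assumption of \citet{Simayi2018}.
The use of rationally independent frequencies below comes from the ergodic theory of Gaussian systems, see
\citet{Lemanczyk2000}.

\begin{theorem}\label{thm:univ}
Fix $d\in(0,1/2)$. A $p$-dimensional copula is compatible with $p$ copies of the centered Gaussian sequence with
spectral density $f$, for every $f\in\mathcal S_d$, if and only if it is a mixture of Gaussian copulas, singular
correlation matrices being allowed. Such a mixture is compatible with $p$ copies of any stationary Gaussian
sequence of unit variance.
\end{theorem}

\begin{proof}
Let $\zeta_t$ consist of $p$ independent copies of a centered stationary Gaussian sequence of unit variance, and let
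$R$ be an independent random correlation matrix. Then $R^{1/2}\zeta_t$ is stationary, has the right components, and
realizes the corresponding mixture.

Conversely, let $C$ be compatible for every $f\in\mathcal S_d$. Let $\mu$ have copula $C$ and standard normal
margins. Choose $\lambda_1,\dots,\lambda_m\in(0,\pi)$ such that $\pi,\lambda_1,\dots,\lambda_m$ are rationally
independent. By the Weierstrass theorem, $m^{-1}\sum_k\delta_{\lambda_k}$ is a weak limit of elements of
$\mathcal S_d$. The corresponding couplings are tight. A limit point is a stationary sequence $\eta$ with
$\eta_0\sim\mu$, each component of which is Gaussian with this atomic spectrum. Thus
\begin{equation*}
\eta_t=m^{-1/2}\sum_{k=1}^m\mathrm{Re}\big(W_ke^{\mathrm i\lambda_kt}\big),\qquad W_k\in\mathbb C^p,
\end{equation*}
where, for each $j$, the real and imaginary parts of $W_{1,j},\dots,W_{m,j}$ are independent and standard normal.

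The $W_k$ are determined by the path, and the shift multiplies $W_k$ by $e^{\mathrm i\lambda_k}$. By stationarity and
Kronecker's theorem, the law of $(W_1,\dots,W_m)$ is invariant under multiplication of the $W_k$ by arbitrary
complex numbers of modulus one. So $\mu$ is the law of $m^{-1/2}\sum_k\mathrm{Re}(W_ke^{\mathrm i\vartheta_k})$, with
uniform angles $\vartheta_k$ independent of each other and of the $W_k$.

Given the $W_k$, the summands are independent and centered, with total covariance
$\Sigma_m=(2m)^{-1}\sum_k\mathrm{Re}(W_kW_k^*)$. Lindeberg's replacement bound gives, for an absolute constant $c$,
\begin{equation*}
\Big|\int e^{\mathrm ix\cdot y}\,\mu(\mathrm dy)-\E e^{-x^\top\Sigma_mx/2}\Big|
\le c|x|^3m^{-3/2}\sum_k\E|W_k|^3=O(m^{-1/2}).
\end{equation*}
By the law of large numbers, the diagonal entries of $\Sigma_m$ tend to one in probability. Hence a subsequence of
$\Sigma_m$ converges in law to a random correlation matrix, and $\mu$ is the corresponding mixture of normal laws.
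\end{proof}

\begin{remark}
Tail dependence is restricted at moderate memory parameters too. Suppose that the Clayton copula $C$ with parameter
$\vartheta>0$ joins two stationary standard Gaussian sequences with lag-one correlations $r_1>r_2>0$. The event
$\{\eta_{0,1}\le-x,\ \eta_{0,2}\le-x\}$ has probability at least $2^{-1/\vartheta}\Phi(-x)$. Given
$\eta_{0,j}\le-x$, we have $\eta_{1,j}/x\to-r_j$ in probability as $x\to\infty$. So for small $\delta>0$ and large $x$,
\begin{equation*}
2^{-1-1/\vartheta}\Phi(-x)\le u-C(u,v)\le\vartheta^{-1}u^{1+\vartheta}v^{-\vartheta},\qquad
u=\Phi(-(r_1-\delta)x),\quad v=\Phi(-(r_2+\delta)x).
\end{equation*}
Taking logarithms, and letting $x\to\infty$ and $\delta\to0$, gives $(1+\vartheta)r_1^2-\vartheta r_2^2\le1$. For
FARIMA$(0,d,0)$ sequences with $d_1=0.45$ and $d_2=0.3$, we have $r_1=9/11$ and $r_2=3/7$. Then
$\vartheta\le49/72$, so Kendall's tau is below $0.26$.
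\end{remark}

\section{Conclusion}

Once long-memory models have been chosen for the components of a time series, the copula is not a free parameter.
Under Condition \ref{cond:spec}, as the memory parameters tend to $1/2$, the compatible copulas converge to those of
martingale couplings of time-changed Brownian motions. Questions about the range of dependence then become
stochastic control problems, and the limiting ranges of rank correlations and tail probabilities in Section 5 are
explicit. By Remark \ref{rem:emp}, the same restrictions apply to the limit points of the empirical copula.

Several questions remain open. We have no rate of convergence in Theorem \ref{thm:main}, and no description of
$\mathcal C_\eps$ for a fixed $\eps$. For FARIMA$(0,d,0)$ components with a common $d$, we do not know whether the
Fr\'echet class decreases in $d$, or whether every Brownian copula is compatible for every $d$.

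\end{document}
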